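\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{propo}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Id}{\mathbf I}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\avg}{avg}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
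\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\title{Estimating Approximate Differential Privacy\\ without Pooling the Samples:\\ Interaction Reduces Leakage Exponentially}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A black-box audit of differential privacy compares the outputs of a mechanism on two neighboring databases. For a mechanism with $S$ possible outputs, Liu and Oh showed that order $S/\ln S$ samples are necessary and sufficient for constant accuracy. They asked what can be done when the audit itself must not expose the databases. We study this question for two honest parties, each holding the samples from one database. They talk over a public channel, with no cryptography and no trusted third party. We measure leakage by the worst-case mutual information between the public record and the two output distributions.

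Fix $\varepsilon$ and a small additive accuracy, and let the sample size be a large enough constant times $S/\ln S$. We give a protocol that leaks $O(\ln S)$ nats, and prove that every accurate protocol leaks $\Omega(\ln S/(\ln\ln S)^2)$. With $r$ messages, $2\le r\le\sqrt{\ln S}$, the least possible leakage is $S^{\Theta(1/r)}$. In particular, handing summaries of the samples to an auditor leaks exponentially more than a conversation. Whatever the number of messages, $S^{\Omega(1)}$ bits must be exchanged. The case $\varepsilon=0$ gives the same results for the total variation distance.
\end{abstract}

\section{Introduction}

A claim of differential privacy (DP) can be checked from the outside. One runs the mechanism many times on two neighboring databases and estimates how far apart the two output distributions are. Liu and Oh \cite{LO19} determined the statistical cost of such an audit. With $S$ possible outputs, $n$ samples per database and $\ln n\asymp\ln S$, the minimax squared error has order $e^\varepsilon S/(n\ln n)$ as long as this quantity is bounded. The plug-in estimator needs a factor $\ln n$ more samples. This gain is called \emph{effective sample size amplification}.

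Their paper ends with a difficulty. The collected outputs are themselves sensitive. Gilbert and McMillan \cite{GM18} showed that enough runs to verify privacy are also enough to compromise it, and the mechanism under audit may not be private at all. Liu and Oh conclude that the samples have to be destroyed, note that even the estimate reveals something, and leave estimation under such constraints open.

Destroying the samples afterwards helps only if someone can be trusted to hold all of them first. We remove that party. Each set of samples stays at the site that produced it, and everything the two sites say is public. The same situation arises when the owner of a generative model and the owner of a dataset compare their distributions, an application also raised in \cite{LO19}. We ask how much such a comparison has to reveal.

There is a reason to expect a large answer. Amplification comes from estimators that have small bias and very large variance on each symbol, so polynomially many symbols have to be compared. We prove that polynomially many bits must indeed be exchanged. Nevertheless, the exchange can be arranged so that it says very little about the two distributions.

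\bigskip\noindent{\bf Problem formulation.}
Let $P$ and $Q$ be the output distributions on $[S]$ of a mechanism run on neighboring databases $\cD$ and $\cD'$. Write $\gamma=e^\varepsilon\ge1$. The smallest $\delta$ such that $P(E)\le\gamma Q(E)+\delta$ for all events $E$ is
\begin{equation}
d_\varepsilon(P\|Q)\;=\;\sum_{i=1}^S[p_i-\gamma q_i]^+\;=\;1-\sum_{i=1}^Sp_i\wedge\gamma q_i\;.
\end{equation}
Alice holds $n$ independent samples from $P$, and Bob holds $\lceil\gamma n\rceil$ independent samples from $Q$. For fixed $\varepsilon$, the two sizes differ by a constant factor. The parties have private coins and public coins $M_0$. In a \emph{protocol with $r$ messages} they take turns posting bit strings $M_1,\dots,M_r$, each from a prefix-free set determined by what is already public. The \emph{record} is $\Pi=(M_0,\dots,M_r)$, and the estimate $\hat d$ is a function of $\Pi$. The protocol is \emph{$\alpha$-accurate} if $|\hat d-d_\varepsilon(P\|Q)|\le\alpha$ with probability at least $2/3$, for all $P$ and $Q$. Its \emph{leakage} is
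\begin{equation}
\cL\;\triangleq\;\sup\,I(P,Q\,;\Pi)\;,
\end{equation}
where the supremum is over all priors on the pair $(P,Q)$.

By data processing, $I(\cD,\cD';\Pi)\le\cL$ for every mechanism, private or not, and every prior on the databases. Conversely, every prior on $(P,Q)$ arises from neighboring databases, since a mechanism may sample from a distribution described by one entry. The same bound $\cL$ applies to what either party learns from the record (Lemma~\ref{lem:cost}). A bound on $\cL$ limits the total information disclosed. It is not a DP guarantee for the audit.

\bigskip\noindent{\bf Contributions.}
We write the sample size as $n\asymp S/(\alpha^2K)$, so that $K$ is the amplification factor. The plug-in estimator has $K\asymp1$, and the best estimator with pooled samples has $K\asymp\ln S$. Table~\ref{tab:main} gives the price of amplification when the samples are not pooled.

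\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Resource & Necessary (Theorem~\ref{thm:lb}) & Sufficient (Theorem~\ref{thm:ub})\\
\midrule
Leakage, any number of messages & $\Omega(K/\ln^2K)$ & $O(K)$\\
Leakage, $r\ge2$ messages & $\Omega(e^{cK/r})$ & $e^{O(r+K/r)}$\\
Bits exchanged & $e^{\Omega(K)}$ & $e^{O(K)}$\\
\bottomrule
\end{tabular}
\caption{Cost of an $\alpha$-accurate protocol with $n\asymp S/(\alpha^2K)$. Here $\varepsilon$ and a small $\alpha$ are fixed, and $K$ lies between a large constant and a small multiple of $\ln S$.}
\label{tab:main}
\end{table}

Within this range, a leakage budget $\cL$ buys amplification of order $\ln\cL$ if each party speaks once. It buys amplification of order $\cL$ if they may interact freely. The bounds for $r$ messages agree up to a constant in the exponent when $r\le\sqrt K$. With no limit on $r$, they agree up to a factor $\ln^2K$.

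In \cite{LO19}, knowing $P$ does not change the minimax rate. Here it changes the answer: if Alice knows $P$, two messages suffice for leakage that does not grow with $K$ (Proposition~\ref{prop:known}).

The upper bounds turn the samples into many pairs of weakly correlated signs, and then concentrate the correlation by repeatedly comparing parities. The lower bounds rest on a new inequality for two-party protocols (Lemma~\ref{lem:key}). It says that a protocol that reveals much about an inner product, while moving the posterior means little, must distort the posterior covariances. The fewer messages it has, the larger the distortion.

\bigskip\noindent{\bf Related work.}
Amplification was established for entropy in \cite{VV11,JVHW15,WY16} and for the $L_1$ distance in \cite{JHW18}, on which \cite{LO19} builds. In place of best polynomial approximation we use Fourier smoothing, as Lepski, Nemirovski and Spokoiny \cite{LNS99} did for Gaussian observations. Our hard priors are high-frequency perturbations of the kind used in deconvolution \cite{Fan91}.

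The closest model is that of Andoni, Malkin and Nosatzki \cite{AMN19}. They study closeness and independence testing between two parties who hold samples, give trade-offs between samples and communication, and obtain secure protocols from cryptographic assumptions. Under such assumptions, secure computation \cite{Yao86} would hide everything except the estimate. Our guarantees are unconditional.

Limited communication and memory are studied in \cite{DGKR19} for testing, in \cite{HLPS19} for estimating a correlation, and in \cite{ABIS19,AMNW22} for entropy. A recent preprint \cite{Str26} shows that a streaming entropy estimator needs polynomially many bits to reach the unrestricted sample complexity. The last row of Table~\ref{tab:main} is a two-party counterpart of that result. These works limit the number of bits sent or stored. We limit only the information about the distributions, and the first row shows that this can be exponentially smaller. Exponential gaps between information and communication are known for specially constructed problems \cite{GKR14}, with information measured about the parties' actual inputs. Likewise, \cite{MMP10} studies two-party privacy with respect to the actual inputs.

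Our parity step is the advantage distillation step from secret key agreement \cite{Mau93,GM94}. What is new is its use for estimation and the accounting of its leakage. The lower bound uses the conditioning argument known as pinning or correlation rounding \cite{Mon08,RT12}. Girish, Sinha, Tal and Wu \cite{GSTW23} bound the inner product of the two posterior means in terms of communication, by a martingale argument that controls the posterior covariances. Lemma~\ref{lem:key} is inspired by that viewpoint, but assumes no bound on communication.

\bigskip\noindent{\bf Notations.}
Information is measured in nats, and a \emph{sign} is a $\{\pm1\}$-valued random variable. The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We write $\Poi_\lambda(j)=e^{-\lambda}\lambda^j/j!$. Functions of a symmetric matrix act on its eigenvalues, $\|\cdot\|_F$ is the Frobenius norm, and $|\cdot|$ is the Euclidean norm. Throughout,
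\[
\varphi(z)\;=\;\frac{20}{11\pi}\Big(\frac{\sin z}{z}\Big)^6 .
\]
This is an even probability density with a finite fourth moment. Its characteristic function $\hat\varphi$ vanishes outside $[-6,6]$. We let $Z$ denote a random variable with density $\varphi$.

\section{Estimating differential privacy guarantees with bounded leakage}

All upper bounds are proved under the conditions
\begin{equation}
\label{eq:range}
0<\alpha\le\frac12\;,\qquad \ln\frac{e\gamma}{\alpha}\;\le\;K\;\le\;c_0\ln S\;,\qquad n\;\ge\;\frac{C_0S}{\alpha^2K}\;,
\end{equation}
where $c_0$ and $C_0$ are universal constants. Section~\ref{sec:trials} describes a first stage shared by all our protocols. We then treat the easier case of known $P$, followed by the general case.

\subsection{From samples to weakly correlated signs}
\label{sec:trials}

For a large universal constant $C_1$, set $T=\lceil C_1S/(\alpha^2K)\rceil$ and $\Lambda=\lceil C_1\gamma^2/\alpha^2\rceil$. Take $C_0=200C_1$, so that $n\ge100T$. Alice uses $\Poi(T)$ of her samples and aborts if this number exceeds $100T$. Bob uses $\Poi(\gamma T)$ samples and aborts if this number exceeds $100\gamma T$. Ignoring aborts for now, their counts are independent variables $X_i\sim\Poi(\lambda_i)$ and $Y_i\sim\Poi(\mu_i)$, where $\lambda_i=Tp_i$ and $\mu_i=\gamma Tq_i$. We split the target as
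\[
1-d_\varepsilon(P\|Q)=\ell+h\;,\qquad
\ell=\frac1T\sum_i\lambda_i\wedge\mu_i\wedge\Lambda\;,\qquad
h=\frac1T\sum_i[\lambda_i-\Lambda]^+\wedge[\mu_i-\Lambda]^+\;.
\]
The heavy part $h$ needs no amplification, and a short sketch handles it.

\begin{lemma}
\label{lem:heavy}
Either party can post $C\gamma/\alpha^2$ bits from which the other computes $\hat h$ such that $\prob(\text{no abort and }|\hat h-h|>2\alpha/5)\le0.02$.
\end{lemma}

For the light part we start from $\lambda\wedge\mu\wedge\Lambda=\int_0^\Lambda\mathbf 1\{\lambda>t\}\mathbf 1\{\mu>t\}\,dt$, and replace each indicator by the smooth function
\[
F_t(\lambda)\;\triangleq\;\prob\Big(\big(\sqrt\lambda+Z/\sqrt K\big)^2>t\Big)\;.
\]
Given a count $X$, draw $G$ from the Gamma distribution with shape $X+1/2$ and scale one, and put
\begin{equation}
\label{eq:Fhat}
\hat F_t(X)\;\triangleq\;1-\frac2\pi\int_0^{6\sqrt K}\frac{\sin(\omega\sqrt t)}{\omega}\,\hat\varphi\Big(\frac{\omega}{\sqrt K}\Big)\,e^{\omega^2/4}\cos(\omega\sqrt G)\,d\omega\;.
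\end{equation}
For $t\le\Lambda$ we have $|\hat F_t|\le\bar F\triangleq1+4\sqrt{K\Lambda}\,e^{9K}$.

A \emph{trial} consists of a public label $\tau$, a sign $x$ held by Alice, and a sign $y$ held by Bob. For fixed $(P,Q)$ and given $\tau$, the two signs must be independent. We write $a=\E[x\mid\tau]$ and $b=\E[y\mid\tau]$. The \emph{correlation} of the trial is $\eta=\E[xy]=\E[ab]$. Its \emph{visibilities} are $\E[a^2]$ and $\E[b^2]$, which will bound the leakage from posting $x$ and $y$.

In an \emph{initial trial}, the label $\tau=(i,t)$ is uniform on $[S]\times[0,\Lambda]$. Alice draws $x$ with mean $\hat F_t(X_i)/\bar F$, and Bob draws $y$ with mean $\hat F_t(Y_i)/(\bar F\sqrt\gamma)$.

\begin{lemma}
\label{lem:light}
Let $v=2T/(S\Lambda\bar F^2)$. Then $e^{-CK}\le v\le e^{-18K}$. For all $P$ and $Q$, an initial trial satisfies $|a|,|b|<1$ and
\[
\E[a^2]\le v\;,\qquad\E[b^2]\le v\;,\qquad\Big|\frac{2\sqrt\gamma\,\eta}{v}-\ell\Big|\le\frac\alpha5\;.
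\]
\end{lemma}

It remains to estimate $\eta$ to within $\beta v$, where $\beta\triangleq\alpha/(10\sqrt\gamma)$. Algorithm~\ref{alg:outer} is the common outline. The protocols differ only in how they carry out this step.

\begin{algorithm}[h]
\caption{Two-party DP estimator}
\label{alg:outer}
\begin{algorithmic}
\REQUIRE $\varepsilon,\alpha,K$, and a subroutine that estimates $\eta$ from independent trials
\ENSURE an estimate of $d_\varepsilon(P\|Q)$
\STATE Draw independent labels for the initial trials; stop if two labels have the same symbol
\STATE Each party forms its counts and signs; its first message begins with an abort flag
\STATE Run the subroutine; append the sketch of Lemma~\ref{lem:heavy} to its last message
\STATE The receiver of that message computes $\hat\eta$ and $\hat h$
\STATE The receiver posts $1-\hat h-2\sqrt\gamma\,\hat\eta/v$, clipped to $[0,1]$ and rounded to a multiple of $\alpha/5$
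\end{algorithmic}
\end{algorithm}

\subsection{Estimating $d_\varepsilon(P\|Q)$ with known $P$}

Suppose Alice is given $P$ itself. It remains hidden from everyone else, and still counts towards the leakage. She can now use the mean $a$ in place of the noisy sign $x$. Bob then needs to post only about $1/(\beta^2v)$ signs, and each leaks at most $v$.

\begin{propo}
\label{prop:known}
If Alice knows $P$ and \eqref{eq:range} holds, there is an $\alpha$-accurate protocol with two messages and $\cL\le Ce^\varepsilon/\alpha^2$.
\end{propo}

The proof is in Section~\ref{sec:proof_ub}.

\subsection{Estimating $d_\varepsilon(P\|Q)$ from samples}

\subsubsection{The protocol}

When both signs are noisy, averaging the products $xy$ takes order $1/(\beta v)^2$ trials. Posting that many signs can leak $1/(\beta^2v)$, which is exponential in $K$. The product of two signs from different trials, however, leaks only $v^2$. So the parties can afford to post order $1/(\beta v)^2$ such products.

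A \emph{parity step} takes two trials. Alice posts $x_1x_2$ and Bob posts $y_1y_2$. If these differ, then $x_1y_1+x_2y_2=0$, and the pair is discarded. If both equal $\sigma$, then $x_1y_1+x_2y_2=2x_1y_1$, and the pair is replaced by one trial with signs $(x_1,y_1)$ and label $(\tau_1,\tau_2,\sigma)$. Pairing up all trials in this way divides their number by about four, and roughly doubles the correlation and the visibilities. Every such level therefore leaks about the same amount. After $O(K)$ levels, few enough trials remain for Alice to post her signs.

\begin{algorithm}[h]
\caption{Estimating $\eta$ by parity steps}
\label{alg:parity}
\begin{algorithmic}
\STATE $J\gets\lfloor\log_2(1/(4v))\rfloor$ and $D\gets\lceil(110/\beta)^2\rceil$
\STATE Start with $100\cdot4^JD$ initial trials
\FOR{$j=1$ \TO $J$}
\STATE Pair up consecutive trials, dropping the last one if it is unpaired
\STATE Apply a parity step to every pair, using two messages in total
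\ENDFOR
\STATE Stop if fewer than $D$ trials remain; otherwise Alice posts her signs in the first $D$
\STATE $u\gets$ the average of $xy$ over these $D$ trials, clipped to $[-1/2,1/2]$
\STATE $\hat\eta\gets\tanh(2^{-J}\artanh u)$
\end{algorithmic}
\end{algorithm}

With few messages, larger blocks are needed. A \emph{majority step} takes $m$ trials, with $m$ odd. Bob draws a private uniform sign $y'$ and posts $z_j=y'y_j$ for $j\le m$. Alice sets $x'=\Maj(x_1z_1,\dots,x_mz_m)$. The new trial has signs $(x',y')$ and label $(\tau_j,z_j)_{j\le m}$. The parties take turns playing the two roles.

\subsubsection{Upper bounds}

\begin{thm}
\label{thm:ub}
For every $\varepsilon\ge0$, under \eqref{eq:range}, there are $\alpha$-accurate protocols with each of the following properties.
\begin{itemize}
\item[(a)] At most $CK$ messages, and $\cL\le Ce^\varepsilon\alpha^{-2}K$.
\item[(b)] At most $r$ messages, for any given $r\ge2$, and $\cL\le e^\varepsilon\alpha^{-2}e^{C(r+K/r)}$.
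\item[(c)] Two messages, of total length at most $e^{CK}$ bits.
\end{itemize}
\end{thm}

The proof is in Section~\ref{sec:proof_ub}.

\subsubsection{Lower bounds}

\begin{thm}
\label{thm:lb}
There are universal constants $\alpha_0,K_0,c>0$ with the following property. Let $\varepsilon\ge0$, $0<\alpha\le\alpha_0$, $K_0\le K\le\ln S$ and $1\le n\le cS/(\alpha^2K)$. Then every $\alpha$-accurate protocol
\begin{itemize}
\item[(a)] has $\cL\ge cK/\ln^2K$;
\item[(b)] has $\cL\ge c\,e^{2K/r}$, if it uses at most $r$ messages;
\item[(c)] exchanges at least $c\,e^{4K}$ bits in the worst case.
\end{itemize}
\end{thm}

Parts (a) and (b) allow messages of any length. The proof is in Section~\ref{sec:proof_lb}. Taking $K$ to be a suitable multiple of $\ln S$ in each theorem gives the results at the optimal order of sample size.

\begin{coro}
\label{coro:main}
Fix $\varepsilon\ge0$, $0<\alpha\le\alpha_0$ and a constant $C_*$ above a universal threshold. Let $n=\lceil C_*S/(\alpha^2\ln S)\rceil$. For large $S$, the following hold for $\alpha$-accurate protocols, with implied constants depending only on $\varepsilon$, $\alpha$ and $C_*$.
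\begin{itemize}
\item[(a)] The least leakage is $O(\ln S)$ and $\Omega(\ln S/(\ln\ln S)^2)$.
\item[(b)] The least leakage with $r$ messages is $S^{\Theta(1/r)}$, for $2\le r\le\sqrt{\ln S}$.
\item[(c)] The least number of bits exchanged is $S^{\Theta(1)}$.
\end{itemize}
\end{coro}

The case $r=2$ includes every scheme in which each party hands over one summary of its samples, however it is randomized. At this sample size, Theorem~\ref{thm:lb}(b) also shows that polylogarithmic leakage requires $\Omega(\ln S/\ln\ln S)$ messages. Algorithm~\ref{alg:parity} uses $O(\ln S)$.

\section{Proof}

\subsection{Auxiliary lemmas}

\subsubsection{Lemma on the leakage of a protocol}

We use the standard \emph{rectangle property}. Suppose the private data of the two parties, including their coins, are independent. Then they remain independent given any prefix of the record, and a message from one party does not change the conditional law of the other's data. This holds because the probability of a prefix factors into a function of Alice's data and a function of Bob's.

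Write $\Pi_{<t}=(M_0,\dots,M_{t-1})$. Suppose the length of $M_t$ is determined by $\Pi_{<t}$. For fixed $(P,Q)$, the \emph{cost} of $M_t$ is the expected Kullback--Leibler divergence of its conditional law given $\Pi_{<t}$ from the uniform law on strings of that length.

\begin{lemma}
\label{lem:cost}
(i) If the costs sum to at most $L$ for every $(P,Q)$, then $\cL\le L$. Any bit costs at most $\ln2$, and a sign with conditional mean $u$ costs at most $\E[u^2]$.

(ii) For any protocol and prior, $I(P,Q;\Pi\mid V)\le\cL$, where $V$ is the private data of one party.
\end{lemma}

\begin{proof}
(i) We have $I(P,Q;\Pi)=\sum_{t\ge1}I(P,Q;M_t\mid\Pi_{<t})$. Each term is at most the expected divergence from any reference law that depends only on $\Pi_{<t}$. The bound for a sign follows from $D_{\rm KL}\le\chi^2$.

(ii) Say $V$ is Bob's data. His messages contribute nothing to $I(P,Q;\Pi\mid V)$. For a message of Alice, the rectangle property gives
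\[
I(P,Q;M_t\mid V,\Pi_{<t})\;\le\;I(P,Q,V;M_t\mid\Pi_{<t})\;=\;I(P,Q;M_t\mid\Pi_{<t})\;.\qedhere
\]
\end{proof}

\subsubsection{Lemmas on combining trials}

In both lemmas, $(P,Q)$ is fixed and the input trials are i.i.d. The output is again a trial, by the rectangle property.

\begin{lemma}
\label{lem:parity}
Suppose $|a|,|b|<1$ and both visibilities are at most $w$. A parity step costs at most $2w^2$ and keeps the pair with probability $(1+\eta^2)/2$. Given that it does, the new trial has $|a'|,|b'|<1$, correlation $2\eta/(1+\eta^2)$, and both visibilities at most $2w(1+w)$.
\end{lemma}

\begin{proof}
The posted signs have conditional means $a_1a_2$ and $b_1b_2$, which gives the cost. The pair is kept exactly when the independent signs $x_1y_1$ and $x_2y_2$ agree. Both have mean $\eta$, which gives the probability and the new correlation.

Given the labels, both parities equal $\sigma$ with probability $(1+\sigma a_1a_2)(1+\sigma b_1b_2)/4$. In that case $a'=(a_1+\sigma a_2)/(1+\sigma a_1a_2)\in(-1,1)$. Put $u_\sigma=(a_1+\sigma a_2)^2/(1+\sigma a_1a_2)$. Then
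\[
u_++u_-=\frac{2(a_1^2+a_2^2)-4a_1^2a_2^2}{1-a_1^2a_2^2}\le2(a_1^2+a_2^2)\;,\qquad
|u_+-u_-|=\frac{2|a_1a_2|(2-a_1^2-a_2^2)}{1-a_1^2a_2^2}\le4|a_1a_2|\;.
\]
Hence
\[
\E\big[a'^2\mathbf 1\{\text{kept}\}\big]=\frac14\,\E\sum_\sigma(1+\sigma b_1b_2)u_\sigma\;\le\;w+(\E|ab|)^2\;\le\;w+w^2\;.
\]
Divide by $(1+\eta^2)/2\ge1/2$. The bound for $b'$ is symmetric.
\end{proof}

Let $\maj_m(u)$ be the expected majority of $m$ independent signs of mean $u$. Its derivative is $c_m(1-u^2)^{(m-1)/2}$, where $c_m=m2^{1-m}\binom{m-1}{(m-1)/2}$ lies in $[\sqrt{2m/\pi},\sqrt m]$. Therefore
\begin{equation}
\label{eq:maj}
|\maj_m(u)|\le\sqrt m\,|u|\;,\qquad\text{and}\qquad\maj_m'(u)\ge\sqrt m/3\quad\text{if }mu^2\le1\;.
\end{equation}

\begin{lemma}
\label{lem:majority}
Suppose $\E[a^2]\le w_A$, $\E[b^2]\le w_B$ and $mw_B\le1$. A majority step in which Bob posts costs at most $(mw_B)^2$. The new trial has correlation $\maj_m(\eta)$, and satisfies $\E[a'^2]\le2w_A$ and $\E[b'^2]\le2mw_B$.
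\end{lemma}

\begin{proof}
Majority is odd, so $x'y'=\Maj(x_1y_1,\dots,x_my_m)$. This gives the correlation.

Given the old labels, $z$ has density $(f_++f_-)/2$ with respect to the uniform law, where $f_\pm(z)=\prod_j(1\pm b_jz_j)$. Its $\chi^2$-divergence from uniform is the sum of $\prod_{j\in\cJ}b_j^2$ over nonempty sets $\cJ$ of even size. The expectation of this sum is at most $\cosh(mw_B)-1\le(mw_B)^2$.

Next, $b'=(f_+-f_-)/(f_++f_-)$. With $\E_0$ denoting expectation over uniform $z$, the conditional mean of $b'^2$ given the old labels is
\[
\E_0\frac{(f_+-f_-)^2}{2(f_++f_-)}\;\le\;\E_0\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\;=\;2\Big(1-\prod_j\sqrt{1-b_j^2}\Big)\;\le\;2\sum_jb_j^2\;.
\]

Finally, write the multilinear extension of majority as $\Maj(u)=\sum_{\cJ}c_{\cJ}\prod_{j\in\cJ}(u_j-\eta)$. Evaluating it at independent signs of mean $\eta$ shows that $c_\emptyset=\maj_m(\eta)$ and $\sum_{\cJ}c_{\cJ}^2(1-\eta^2)^{|\cJ|}=1$. We have $a'^2=\Maj(a_1y_1,\dots,a_my_m)^2$. The variables $a_jy_j$ are independent, with mean $\eta$ and variance $\E[a^2]-\eta^2\le\E[a^2](1-\eta^2)$. Since $\E[a^2]\le1$ and $\eta^2\le w_Aw_B$,
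\[
\E[a'^2]\;\le\;\maj_m(\eta)^2+\E[a^2]\;\le\;mw_Aw_B+w_A\;\le\;2w_A\;.\qedhere
\]
\end{proof}

\subsubsection{Lemma on Poisson mixtures}

\begin{lemma}
\label{lem:prior}
Let $K\ge1$, $\rho=e^{-2K}$ and $\kappa\ge C/K$. There are probability measures $\nu_\pm=\bar\nu\pm\Delta$ on $(0,\infty)$ with the following properties.
\begin{itemize}
\item[(i)] $\int\Poi_\lambda(j)\,\nu_\pm(d\lambda)=\bar\pi(j)(1\pm\rho\,\zeta(j))$ for a probability mass function $\bar\pi$ and a function $\zeta$ with $|\zeta|\le1$.
\item[(ii)] $\bar\lambda\triangleq\int\lambda\,d\bar\nu\in[\kappa,2\kappa]$, and $\int(\lambda-\kappa)^2d\bar\nu\le C\kappa/K$.
\item[(iii)] $\iint(\lambda\wedge\mu)\,\Delta(d\lambda)\Delta(d\mu)\ge c\sqrt{\kappa/K}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g(z)=\varphi(z)\cos12z$. Since $\hat\varphi(12)=0$, both $\varphi\pm g$ are probability densities. Let $Z_\pm$ have these densities, and let $Z_0$ have density $\frac8{3\pi}(1+z^2)^{-3}$. Put $\lambda(z)=(\sqrt\kappa+z/\sqrt K)^2$ and
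\[
\nu_\pm\;=\;(1-\rho)\,{\rm Law}\big(\lambda(Z_\pm)\big)+\rho\,{\rm Law}\big(\lambda(Z_0)+K\big)\;.
\]

(i) For real $s$ and $t$, we have the identity $|\Poi_{(s+\ii t)^2}(j)|=e^{2t^2}\Poi_{s^2+t^2}(j)$. The function $\varphi(z)e^{12\ii z}\Poi_{\lambda(z)}(j)$ is entire and decays at both ends of every horizontal strip. So we may integrate it along $\operatorname{Im}z=K$ instead of the real line. Using $|\varphi(z+\ii K)|\le\frac{20}{11\pi}e^{6K}(1+z^2)^{-3}$ for real $z$, we get
\[
\Big|\int g(z)\,\Poi_{\lambda(z)}(j)\,dz\Big|\;\le\;e^{-12K+6K+2K}\,\E\,\Poi_{\lambda(Z_0)+K}(j)\;\le\;\rho\,\bar\pi(j)\;,
\]
where $\bar\pi$ is the Poisson mixture of $\bar\nu$. This proves (i).

(ii) We have $\lambda(z)-\kappa=2z\sqrt{\kappa/K}+z^2/K$. Both $Z$ and $Z_0$ are symmetric with finite fourth moments. The claims follow from $\rho K\le C/K$, $\rho K^2\le C/K^2$ and the lower bound on $\kappa$.

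(iii) The quantity $\lambda(z)\wedge\lambda(z')$ is within $(z^2+z'^2)/K$ of $\kappa+2(z\wedge z')\sqrt{\kappa/K}$. Since $\int g=0$,
\[
\iint(z\wedge z')g(z)g(z')\,dz\,dz'\;=\;\int\Big(\int_t^\infty g\Big)^2dt\;\triangleq\;c_g\;>\;0\;.
\]
So the integral in (iii) is at least $(1-\rho)^2(2c_g\sqrt{\kappa/K}-C/K)$. This is at least $c\sqrt{\kappa/K}$ once $\kappa K$ exceeds a large enough constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:known} and Theorem~\ref{thm:ub}}
\label{sec:proof_ub}

Lemmas~\ref{lem:heavy} and~\ref{lem:light} are proved at the end of this subsection. Suppose a subroutine uses at most $e^{CK}$ i.i.d.\ initial trials. Suppose also that, for every $(P,Q)$, it costs at most $L$ and achieves $|\hat\eta-\eta|\le\beta v$ with probability at least $0.98$. We claim that Algorithm~\ref{alg:outer} is then $\alpha$-accurate, with
\begin{equation}
\label{eq:outer}
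\cL\;\le\;L+C\gamma/\alpha^2\;.
\end{equation}

First consider a version with unlimited samples and no aborts, in which a party that should have aborted uses an arbitrary sketch or estimate. Two labels share a symbol with probability at most $e^{2CK}/S$, which is at most $0.01$ if $c_0$ is small. Given labels with distinct symbols, the signs have exactly the law they would have in i.i.d.\ trials. Otherwise nothing is posted. Divergences are nonnegative, so the subroutine still costs at most $L$. The sketch and the estimate come afterwards and have $C\gamma/\alpha^2$ bits in total. Lemma~\ref{lem:cost} gives \eqref{eq:outer} for this version. The actual record is a function of this record and the two abort flags, which add at most $2\ln2$.

Each party aborts with probability at most $0.01$, by Markov's inequality. So the total failure probability is at most $0.07$. If nothing fails, the error is at most $2\alpha/5$ from $\hat h$, plus $\alpha/5$ from each of Lemma~\ref{lem:light}, $\hat\eta$ and the rounding. This proves the claim. It remains to analyze the subroutines. Note that $|\eta|\le v$ and $\beta^{-2}=100\gamma/\alpha^2\le e^{CK}$.

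\bigskip\noindent{\bf Known $P$.}
Bob posts his signs in $D=\lceil100/(\beta^2v)\rceil$ trials, at a cost of at most $Dv\le C\beta^{-2}$. Alice computes the means $a$ from $P$ and averages $ay$. This average has mean $\eta$ and variance at most $v/D\le(\beta v)^2/100$. She simulates her own counts for the heavy part. Chebyshev's inequality and \eqref{eq:outer} prove Proposition~\ref{prop:known}.

\bigskip\noindent{\bf Part (c).}
Alice posts her signs in $\lceil100/(\beta v)^2\rceil\le e^{CK}$ trials, and Bob averages $xy$. Chebyshev's inequality gives the accuracy.

\bigskip\noindent{\bf Part (a).}
We use Algorithm~\ref{alg:parity}. Here $1/8<2^Jv\le1/4$ and $J\le CK$, and there are $2J+2$ messages including the estimate. Let $N_j$ be the number of trials after $j$ levels. Given $N_j$, these trials are i.i.d. By Lemma~\ref{lem:parity}, their correlation is $\eta_j=\tanh(2^j\artanh\eta)$. Their visibilities are at most $v_j$, where $v_0=v$ and $1+2v_{j+1}=(1+2v_j)^2$. For $j\le J$, this gives
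\[
|\eta_j|\;\le\;v_j\;\le\;\tfrac12\big(e^{2^{j+1}v}-1\big)\;\le\;2^{j+1}v\;\le\;\tfrac12\;.
\]
It follows that $\E N_j\le N_04^{-j}\prod_{i<j}(1+\eta_i^2)\le2N_04^{-j}$. The messages of level $j+1$ therefore cost at most
\[
\E[N_j]\,v_j^2\;\le\;8N_0v^2\;\le\;50D\;.
\]
The total cost is at most $50JD+D\le CK\beta^{-2}$.

For the accuracy, extend the initial trials to an infinite i.i.d.\ sequence. Each level consumes on average at most four trials per trial produced. By Wald's identity, the first $D$ final trials consume at most $4^JD$ initial trials on average. So they are available with probability at least $0.99$. They are i.i.d., and hence $|u-\eta_J|\le10/\sqrt D$ with probability at least $0.99$. On $[-1/2,1/2]$, the map $u\mapsto\tanh(2^{-J}\artanh u)$ has Lipschitz constant at most $\frac432^{-J}\le11v$. Thus $|\hat\eta-\eta|\le110v/\sqrt D\le\beta v$.

\bigskip\noindent{\bf Part (b).}
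If $r\le3$ or $r>K$, the claim follows from part (c). Otherwise let $J=\lfloor r/2\rfloor-1$, so that $r/5\le J\le K$. Let $m$ be the largest odd integer with $(4m)^Jv\le1$. It exists because $v\le e^{-18K}$. It satisfies $m\le e^{CK/r}$ and $(12m)^Jv>1$.

Put $D=\lceil100\cdot108^{2J}\beta^{-2}\rceil$, and start with $Dm^{2J}\le e^{CK}$ trials. Repeat the following $J$ times. Split the trials into blocks of size $m$ and apply majority steps in which Alice posts. Then do the same with Bob posting. At the end, Alice posts her signs in the $D$ remaining trials. With the estimate, there are $2J+2\le r$ messages.

We show by induction that after $j$ repetitions both visibilities are at most $w_j=(4m)^jv$. For $j<J$ we have $mw_j\le1/4$. Lemma~\ref{lem:majority} then takes the bounds $(w_j,w_j)$ to $(2mw_j,2w_j)$, and these to $(4mw_j,4mw_j)$. The two messages of this repetition cost at most
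\[
Dm^{2(J-j)-1}(mw_j)^2+Dm^{2(J-j)-2}(2mw_j)^2\;\le\;Dm+4D\;.
\]
The total cost is at most $5JDm+D\le\beta^{-2}e^{C(r+K/r)}$.

The final correlation is the image of $\eta$ under the $2J$-fold iterate of $\maj_m$. For a starting point in $[-v,v]$, the $j$-th iterate has absolute value at most $m^{j/2}v$. So the derivative bound in \eqref{eq:maj} applies at every stage, and the full iterate has derivative at least $(m/9)^J\ge108^{-J}/v$ on $[-v,v]$. Bob chooses the point $\hat\eta\in[-v,v]$ whose image is closest to the average of $xy$. With probability at least $0.99$, we have $|\hat\eta-\eta|\le10\cdot108^Jv/\sqrt D\le\beta v$. \qed

\subsubsection{Proof of Lemma~\ref{lem:heavy}}

For $X\sim\Poi(\lambda)$, we have
\[
\E\big|[X-\Lambda]^+-[\lambda-\Lambda]^+\big|\;\le\;\lambda\sqrt{2/\Lambda}\;.
\]
If $\lambda\ge\Lambda/2$, this follows from $\E|X-\lambda|\le\sqrt\lambda$. Otherwise it follows from $[X-\Lambda]^+\le(X-\lambda)^2/(2\Lambda)$. So $h_0=T^{-1}\sum_i[X_i-\Lambda]^+\wedge[Y_i-\Lambda]^+$ satisfies $\E|h_0-h|\le2\gamma\sqrt{2/\Lambda}$. For large $C_1$, we get $|h_0-h|\le\alpha/5$ with probability at least $0.99$.

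Now fix counts for which nobody aborts. Then $Th_0=\langle\mathbf u,\mathbf w\rangle$, where $\mathbf u_{ij}=\mathbf 1\{\Lambda<j\le X_i\}$ and $\mathbf w_{ij}=\mathbf 1\{\Lambda<j\le Y_i\}$ for $i\le S$ and $j\le100\gamma T$. Each party pads its vector in an extra coordinate of its own, so that $|\mathbf u|^2=100T$ and $|\mathbf w|^2=100\gamma T$. We use the sign sketch of \cite{Cha02}. For a public standard Gaussian vector $\mathbf g$, Alice posts $\sign\langle\mathbf g,\mathbf u\rangle$, and Bob computes
\[
T^{-1}\sqrt{\pi/2}\;|\mathbf u|\;\sign\langle\mathbf g,\mathbf u\rangle\,\langle\mathbf g,\mathbf w\rangle\;.
\]
This has mean $h_0$ and second moment $5000\pi\gamma$. An average of $C\gamma/\alpha^2$ copies is within $\alpha/5$ of $h_0$ with probability at least $0.99$. The roles of the parties can be exchanged. \qed

\subsubsection{Proof of Lemma~\ref{lem:light}}

If $X\sim\Poi(\lambda)$, the variable $G$ in \eqref{eq:Fhat} has Laplace transform
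\[
\E e^{-sG}=\E(1+s)^{-X-1/2}=(1+s)^{-1/2}e^{-\lambda s/(1+s)}\;.
\]
This is the Laplace transform of $(\sqrt\lambda+W)^2$ with $W\sim N(0,1/2)$. Hence $\E[e^{\omega^2/4}\cos(\omega\sqrt G)]=\cos(\omega\sqrt\lambda)$. Fourier inversion for the law of $\sqrt\lambda+Z/\sqrt K$ now gives $\E\hat F_t(X)=F_t(\lambda)$. Thus $a=F_t(\lambda_i)/\bar F$ and $b=F_t(\mu_i)/(\bar F\sqrt\gamma)$, and both lie in $[0,1)$.

We have $\int_0^\Lambda F_t(\lambda)^2dt\le\int_0^\infty F_t(\lambda)\,dt=\lambda+\E[Z^2]/K$. For large $C_1$, the sum over all symbols is at most $2T$ for Alice and $2\gamma T$ for Bob. This bounds the visibilities by $v$.

Let $\Psi(s,s')=s^2\wedge s'^2\wedge\Lambda$, and let $Z'$ be an independent copy of $Z$. Then
\[
\frac{2\sqrt\gamma\,\eta}{v}=\frac1T\sum_i\int_0^\Lambda F_t(\lambda_i)F_t(\mu_i)\,dt=\frac1T\sum_i\E\,\Psi\Big(\sqrt{\lambda_i}+\frac Z{\sqrt K},\sqrt{\mu_i}+\frac{Z'}{\sqrt K}\Big)\;.
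\]
The function $\Psi(s,\cdot)$ is $2|s|$-Lipschitz. Changing one argument at a time gives $|\Psi(s+z,s'+z')-\Psi(s,s')|\le2(|s|+|z|)(|z|+|z'|)$. Therefore, for large $C_1$,
\[
\Big|\frac{2\sqrt\gamma\,\eta}{v}-\ell\Big|\;\le\;\frac CT\sum_i\Big(\sqrt{\frac{\lambda_i}K}+\frac1K\Big)\;\le\;C\Big(\sqrt{\frac S{TK}}+\frac S{TK}\Big)\;\le\;\frac\alpha5\;.
\]
Finally, $v\le4/(K\bar F^2)\le e^{-18K}$. The bound $v\ge e^{-CK}$ follows from $T/S\ge1/K$ and $\Lambda\le2C_1e^{2K}$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}
\label{sec:proof_lb}

Let $\rho=e^{-2K}$, $N=S-1$ and $k=\lfloor N/4\rfloor$. Since $S\ge e^{K_0}$, we may assume that $N$ exceeds any given constant. In particular, $4k\le N\le5k$.

For $\cI\subseteq[N]$, define a law $\prob_\cI$ as follows. The pairs of hidden \emph{types} $\xi_i=(\theta_i,\theta_i')$, $i\in[N]$, are independent. The signs $\theta_i$ and $\theta_i'$ are uniform. They are equal if $i\in\cI$, and independent otherwise. Given the types, Alice receives signs $x_i$ of mean $\rho\theta_i$ and Bob receives signs $y_i$ of mean $\rho\theta_i'$, all independently. The first lemma shows that an accurate protocol detects correlation between the types.

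\begin{lemma}
\label{lem:reduction}
Under the hypotheses of Theorem~\ref{thm:lb}, an $\alpha$-accurate protocol with leakage $\cL$ yields a protocol on inputs $(x,y)$ with the same bounds on messages and bits, and an event $\cA$ determined by its record, such that
\begin{itemize}
\item[(i)] $I(\xi;\Pi)\le\cL$ under every $\prob_\cI$;
\item[(ii)] $\prob_\emptyset(\cA)\le0.4$, and $\prob_\cI(\cA)\ge0.6$ whenever $|\cI|=k$.
\end{itemize}
\end{lemma}

Property (i) says little about the information revealed on $x$ and $y$, because parities of many coordinates are nearly independent of the types. The second lemma shows that, after suitable conditioning, it does control the first two posterior moments.

\begin{lemma}
\label{lem:pinning}
For the protocol of Lemma~\ref{lem:reduction}, there are a set $\cI$ and side information $\cG$, which includes $M_0$ and a set $\cU\subseteq[N]$, with the following properties under $\prob_\cI$. Given $\cG$, the private data of the two parties are independent, and $x_\cU$ and $y_\cU$ are uniform. The conditional means $\bar x,\bar y$ and covariance matrices $\Sigma_x,\Sigma_y$ of $x_\cU,y_\cU$ given $(\cG,\Pi)$ satisfy
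\[
\E|\langle\bar x,\bar y\rangle|\ge\frac{0.4}{\rho^2}\;,\qquad W_1\le\frac{20\cL}{\rho^2}\;,\qquad W_2\le\frac{120\cL}{\rho^4}\;,
\]
where
\begin{equation}
\label{eq:W}
W_1\triangleq\E\big[|\bar x|^2+|\bar y|^2\big]\;,\qquad W_2\triangleq\E\big[\|\Sigma_x-\Id\|_F^2+\|\Sigma_y-\Id\|_F^2\big]\;.
\end{equation}
\end{lemma}

The third lemma is the main inequality.

\begin{lemma}
\label{lem:key}
Consider a private-coin protocol whose inputs are independent uniform sign vectors $x$ and $y$ of the same dimension. Let $\bar x,\bar y,\Sigma_x,\Sigma_y$ be their means and covariance matrices given the record, and define $W_1$ and $W_2$ by \eqref{eq:W}.
\begin{itemize}
\item[(i)] If there are $r$ messages, then for every $R\ge2$,
\[
\E\langle\bar x,\bar y\rangle^2\;\le\;\frac8R\,W_2+2R^r\,W_1\;.
\]
\item[(ii)] For any number of messages and every even $J\ge2$,
\[
\E\langle\bar x,\bar y\rangle^2\;\le\;C\Big(\frac{\ln^2J}{J}\,W_2+2^J\,W_1\Big)\;.
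\]
\end{itemize}
\end{lemma}

We apply Lemma~\ref{lem:key} given $\cG$, treating the coordinates outside $\cU$ as private coins, and then average over $\cG$. By Lemma~\ref{lem:pinning}, the left side is at least $0.16\rho^{-4}$.

\bigskip\noindent{\bf Part (a).}
Take $J=2\lfloor K\rfloor$ in Lemma~\ref{lem:key}(ii). This gives $0.16\le C\cL\,(J^{-1}\ln^2J+4^Ke^{-4K})$, and hence $\cL\ge cK/\ln^2K$.

\bigskip\noindent{\bf Part (b).}
Let $R=\rho^{-2/(r+1)}\ge e^{2K/r}$, so that $R^r\rho^2=1/R$. If $R\ge2$, Lemma~\ref{lem:key}(i) gives $0.16\le1000\cL/R$. If $R<2$, the inequality $\E|\langle\bar x,\bar y\rangle|\le W_1/2$ gives $\cL\ge0.04\ge0.02R$.

\bigskip\noindent{\bf Part (c).}
Suppose at most $\mathcal B$ bits are exchanged. The coordinates of $x_\cU$ are independent and uniform given $\cG$. So Pinsker's inequality gives $\E|\bar x|^2\le2I(x_\cU;\Pi\mid\cG)\le2\mathcal B\ln2$, and likewise for $\bar y$. Hence $0.4\rho^{-2}\le W_1/2\le2\mathcal B\ln2$. \qed

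\subsubsection{Proof of Lemma~\ref{lem:reduction}}

Apply Lemma~\ref{lem:prior} with $\kappa=c_1/(\alpha^2K)$. Choose the universal constant $c_1$ so small that parts (ii) and (iii) of that lemma give
\begin{equation}
\label{eq:gap}
\frac k{N\bar\lambda}\iint(\lambda\wedge\mu)\,\Delta(d\lambda)\Delta(d\mu)\;\ge\;5\alpha\;.
\end{equation}
Then choose $\alpha_0\le1/2$ so small that $\kappa K$ is at least one and as large as the lemma requires. Choose the constant $c$ of the theorem so that $n\le N\kappa/8$.

\bigskip\noindent{\bf The simulation.}
Since $\sum_j\bar\pi(j)\zeta(j)=0$, both $\bar\pi(1\pm\zeta)$ are probability mass functions. For $i\in[N]$, Alice draws a count $X_i$ from $\bar\pi(1+x_i\zeta)$, and Bob draws $Y_i$ from $\bar\pi(1+y_i\zeta)$. Bob also draws $Y_S\sim\Poi((\gamma-1)N\bar\lambda)$. Each party lists the symbols with these multiplicities in uniformly random order. Alice takes the first $n$ entries as her samples, and Bob takes the first $\lceil\gamma n\rceil$. A party whose list is too short draws all its samples from the uniform distribution instead. They then run the given protocol.

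Given the types, $X_i$ has law $\bar\pi(1+\rho\theta_i\zeta)$, and similarly for $Y_i$. So $(\xi,\Pi)$ has the same law as in the following experiment. Draw $\lambda_i\sim\nu_{\theta_i}$ and $\mu_i\sim\nu_{\theta_i'}$, then $X_i\sim\Poi(\lambda_i)$ and $Y_i\sim\Poi(\mu_i)$, and continue as before. We work in this experiment. Put
\[
s=\sum_{i\le N}\lambda_i\;,\qquad s'=\frac1\gamma\sum_{i\le N}\mu_i+\Big(1-\frac1\gamma\Big)N\bar\lambda\;.
\]
Define $p_i=\lambda_i/s$ and $q_i=\mu_i/(\gamma s')$ for $i\le N$, with the remaining mass of $Q$ on the symbol $S$.

\bigskip\noindent{\bf Leakage.}
Given the types, the rates and the lengths of the lists, the two lists are independent i.i.d.\ sequences from $P$ and $Q$. Let $\tilde P$ be $P$ if Alice's list is long enough, and the uniform distribution otherwise. Define $\tilde Q$ likewise. Given $(\xi,\tilde P,\tilde Q)$, the protocol runs on independent samples from $\tilde P$ and $\tilde Q$. Hence $I(\xi;\Pi)\le I(\tilde P,\tilde Q;\Pi)\le\cL$.

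\bigskip\noindent{\bf Separation.}
The pairs $(\lambda_i,\mu_i)$ are independent. Their law is $\bar\nu\otimes\bar\nu+\Delta\otimes\Delta$ for $i\in\cI$, and $\bar\nu\otimes\bar\nu$ otherwise. Let $V=(N\bar\lambda)^{-1}\sum_i\lambda_i\wedge\mu_i$. By \eqref{eq:gap}, $\E_\cI V\ge\E_\emptyset V+5\alpha$ when $|\cI|=k$.

By Lemma~\ref{lem:prior}(ii), each of $V$, $s/(N\bar\lambda)$ and $s'/(N\bar\lambda)$ has variance at most $C/(N\kappa K)\le C\alpha^2/N$. The last two have mean one. For large $N$, all three are within $\alpha/4$ of their means with probability at least $0.99$. On this event,
\[
1-d_\varepsilon(P\|Q)=\sum_{i\le N}\frac{\lambda_i}s\wedge\frac{\mu_i}{s'}
\]
is within $3\alpha/4$ of $V$, and hence within $\alpha$ of $\E_\cI V$. Moreover, each list then has a Poisson length whose mean is at least twice the required length, and at least $N\kappa/2\ge N/(2\ln S)$. By Chebyshev's inequality, each list is too short with probability at most $0.01$.

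Thus $|1-\hat d-\E_\cI V|\le2\alpha$ with probability at least $2/3-0.03>0.6$. The event $\cA=\{1-\hat d>\E_\emptyset V+5\alpha/2\}$ satisfies (ii). \qed

\subsubsection{Proof of Lemma~\ref{lem:pinning}}

\noindent{\bf Choosing $\cI$.}
Add $k$ uniformly random distinct elements to the empty set, one at a time. The probability of $\cA$ rises by at least $0.2$ in total. So there is a set $\cI$ with $|\cI|<k$ for which adding a uniform $i\notin\cI$ raises it by at least $0.2/k$ on average. The law $\prob_{\cI\cup\{i\}}$ has density $1+\theta_i\theta_i'$ with respect to $\prob_\cI$. Working under $\prob_\cI$ from now on, we have
\begin{equation}
\label{eq:hybrid}
\avg_{i\notin\cI}\;\E[\mathbf 1_\cA\,\theta_i\theta_i']\;\ge\;0.2/k\;.
\end{equation}

\noindent{\bf Choosing $\cG$.}
Let $f(s)$ be the average of $I(\xi_\cJ;\Pi\mid\xi_\cI)$ over sets $\cJ\subseteq[N]\setminus\cI$ of size $s$. Then $0\le f\le\cL$. Put $g(s)=f(s+1)-f(s)$. The chain rule and the independence of the types give
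\[
g(s)=\avg_{\cJ,i}\,I(\xi_i;\Pi\mid\xi_{\cI\cup\cJ})\;,\qquad
g(s+1)-g(s)=\avg_{\cJ,\,i\ne j}\,I(\xi_i;\xi_j\mid\Pi,\xi_{\cI\cup\cJ})\;,
\]
where $|\cJ|=s$ and $i,j\notin\cI\cup\cJ$. So $g$ is nonnegative and nondecreasing, and $kg(k)\le f(2k)-f(k)\le\cL$. Consequently, some $s<k$ satisfies
\begin{equation}
\label{eq:pin}
g(s)\le\cL/k\qquad\text{and}\qquad g(s+1)-g(s)\le\cL/k^2\;.
\end{equation}
Draw $\cJ$ uniformly with this size, independently of everything else. Let $\cU=[N]\setminus(\cI\cup\cJ)$, so that $2k\le|\cU|\le5k$. Let $\cG=(\cJ,\xi_{\cI\cup\cJ},M_0)$. This includes all the shared types, so the claimed independence and uniformity hold.

\bigskip\noindent{\bf The three bounds.}
For $i\in\cU$, the signs $\theta_ix_i$ and $\theta_i'y_i$ have mean $\rho$. Given $\cG$, they are independent of each other and of $(x,y,\Pi)$. With the rectangle property, this gives the following identities given $(\cG,\Pi)$, for distinct $i,j\in\cU$:
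\[
\E[\theta_i\theta_i'\mid\cG,\Pi]=\rho^2\bar x_i\bar y_i\;,\qquad
\E[\theta_i\mid\cG,\Pi]=\rho\bar x_i\;,\qquad
\Cov(\theta_i,\theta_j\mid\cG,\Pi)=\rho^2(\Sigma_x)_{ij}\;.
\]
A uniform element of the random set $\cU$ is uniform on $[N]\setminus\cI$. So the first identity and \eqref{eq:hybrid} give $\rho^2\,\E|\langle\bar x,\bar y\rangle|\ge0.2|\cU|/k\ge0.4$.

The second identity, Pinsker's inequality and \eqref{eq:pin} give $\rho^2\,\E|\bar x|^2\le2|\cU|g(s)\le10\cL$.

Again by Pinsker's inequality, the squared covariance of two signs is at most twice their mutual information. So the third identity and \eqref{eq:pin} give
\[
\rho^4\,\E\sum_{i\ne j}(\Sigma_x)_{ij}^2\;\le\;2|\cU|^2\cL/k^2\;\le\;50\cL\;.
\]
The diagonal of $\Sigma_x-\Id$ contributes $\sum_i\bar x_i^4\le|\bar x|^2$. Hence $\E\|\Sigma_x-\Id\|_F^2\le60\cL/\rho^4$. The same bounds hold for $y$. \qed

\subsubsection{Proof of Lemma~\ref{lem:key}}

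Let $d$ be the dimension and $r$ the number of messages. Let $A_t$ and $B_t$ be the conditional expectations of $xx^{\top}$ and $yy^{\top}$ given the first $t$ messages. They are positive semidefinite with trace $d$, and $A_0=B_0=\Id$. Both sequences are martingales. By the rectangle property, only the speaker's matrix changes at each step. Write $A=A_r=\Sigma_x+\bar x\bar x^{\top}$ and $B=B_r=\Sigma_y+\bar y\bar y^{\top}$. It follows that $\E\tr(AB)=d$. For every $s\ge0$, we have $A\preceq s\Id+[A-s]^+$, and therefore
\begin{equation}
\label{eq:basic}
\langle\bar x,\bar y\rangle^2\;\le\;\bar y^{\top}A\bar y\;\le\;s|\bar y|^2+\tr\big([A-s]^+B\big)\;.
\end{equation}
Both parts of the lemma bound the last term by a potential argument.

\bigskip\noindent{\bf Part (i).}
Give each party a threshold, initially $1$. The sender of message $t$ raises its threshold to $R^t$. The other party's threshold is then $R^{t-1}$. Let $s_t$ and $s_t'$ be the thresholds of Alice and Bob after message $t$, and put
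\[
\Phi_t=\tr\big((A_t\wedge s_t)(B_t\wedge s_t')\big)\;,\qquad\Phi_0=d\;.
\]
Suppose Alice sends message $t$. We have $A_t\wedge R^t=A_t-[A_t-R^t]^+$, and the conditional mean of $A_t$ is $A_{t-1}\succeq A_{t-1}\wedge s_{t-1}$. Bob's factor is unchanged and lies between $0$ and $R^{t-1}\Id$. Hence
\[
\E\Phi_{t-1}-\E\Phi_t\;\le\;R^{t-1}\,\E\tr[A_t-R^t]^+\;\le\;R^{t-1}\,\E\big[\tr[\Sigma_x-R^t]^++|\bar x|^2\big]\;.
\]
The last step uses $\tr[H-s]^+=\max_{0\preceq E\preceq\Id}\tr(E(H-s\Id))$. This function of $H$ is convex, so Jensen's inequality lets us replace $A_t$ by $A$. It grows by at most $|\bar x|^2$ when $\bar x\bar x^{\top}$ is added to $H$. The same bound holds for Bob's messages.

For $a\ge0$, the sum $\sum_{t\ge1}R^{t-1}[a-R^t]^+$ vanishes if $a\le R$. Otherwise it is at most $2a^2/R\le8(a-1)^2/R$. Summing over the messages gives $d-\E\Phi_r\le8W_2/R+R^rW_1$. On the other hand,
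\[
\tr(AB)-\Phi_r=\tr\big([A-s_r]^+B\big)+\tr\big((A\wedge s_r)[B-s_r']^+\big)\;\ge\;\tr\big([A-s_r]^+B\big)\;.
\]
Take expectations and apply \eqref{eq:basic} with $s=s_r\le R^r$. This proves (i).

\bigskip\noindent{\bf Part (ii).}
We now use $J$ smooth thresholds at once. Let $u=2^J$ and $s_j=2^j$ for $1\le j\le J$. For $a,b\ge0$, define
\begin{gather*}
f_j(a)=\frac a{1+a^2/s_j^2}=s_j^2\operatorname{Re}\frac1{a+\ii s_j}\;,\qquad
\phi(a,b)=\sum_{j=1}^J\big(ab-f_j(a)f_j(b)\big)\;,\\
\psi(a)=\frac{u^3(a-1)^2}{(1+u)^2(a+u)}\;.
\end{gather*}
The function $\psi$ differs from $u^3/(a+u)$ by an affine function. It satisfies $\psi'\le u$ and
\begin{equation}
\label{eq:psi}
\frac49\cdot\frac{(a-1)^2}{a+1}\;\le\;\psi(a)\;\le\;(a-1)^2\;.
\end{equation}
The two potentials are
\[
\Phi_t=\sum_{j=1}^J\Big(\tr(A_tB_t)-\tr\big(f_j(A_t)f_j(B_t)\big)\Big)\;,\qquad\Psi_t=\tr\psi(A_t)+\tr\psi(B_t)\;.
\]
Note that $\Psi_0=0$. Let $J'=1+\lfloor\log_2J\rfloor$.

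\medskip\noindent\emph{Step 1: $\E\Phi_r-\Phi_0\le100\sqrt2\,J'^2\,\E\Psi_r$.}
Condition on the first $t-1$ messages. By symmetry, suppose Alice sends message $t$. Then $H=A_t-A_{t-1}$ has conditional mean zero. For the resolvents $G=(A_{t-1}+z)^{-1}$ and $G'=(A_t+z)^{-1}$, we have
\begin{equation}
\label{eq:resolvent}
G'=G-GHG+GHG'HG\;.
\end{equation}
Put $\Gamma=u(A_{t-1}+u)^{-1}$ and $\Gamma'=u(A_t+u)^{-1}$. By \eqref{eq:resolvent} with $z=u$, the increment $\Psi_t-\Psi_{t-1}$ has the same conditional mean as $\tr(\Gamma H\Gamma'H\Gamma)$.

Next put $E_j=f_j(B_{t-1})/s_j\succeq0$ and $V_j=H\,s_j(A_{t-1}+\ii s_j)^{-1}E_j^{1/2}$. By \eqref{eq:resolvent} with $z=\ii s_j$, the increment $\Phi_t-\Phi_{t-1}$ has the same conditional mean as
\begin{equation}
\label{eq:increment}
-\sum_j\operatorname{Re}\tr\big(V_j^{\top}\,s_j(A_t+\ii s_j)^{-1}\,V_j\big)\;.
\end{equation}
For $a\ge0$ and $0<s\le u$, we have $s/|a+\ii s|\le\sqrt2\,u/(a+u)$. Computing in a real eigenbasis of $A_t$, the $j$-th trace in \eqref{eq:increment} has modulus at most $\sqrt2\,\tr(\Gamma'V_jV_j^*)$. Define
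\[
g_j(a)=\frac{s_j(a+u)}{u(a+\ii s_j)}\;,\qquad\Omega=\sum_jg_j(A_{t-1})\,E_j\,g_j(A_{t-1})^*\;.
\]
Then $\sum_jV_jV_j^*=H\Gamma\Omega\Gamma H$. So \eqref{eq:increment} is at most $\sqrt2\,\|\Omega\|\tr(\Gamma H\Gamma'H\Gamma)$, where $\|\Omega\|$ is the operator norm. It remains to show that $\|\Omega\|\le100J'^2$.

We need two scalar facts. First, $\sum_jf_j(b)/s_j\le\sum_j(b/s_j)\wedge(s_j/b)\le4$, and hence $\sum_jE_j\preceq4\Id$. Second, with $g_0=0$,
\[
\sum_{j=1}^J|g_j(a)-g_{j-1}(a)|\;\le\;\sqrt2+\frac{a+u}u\int_0^u\frac{a\,ds}{a^2+s^2}\;\le\;\sqrt2+\pi\;<\;5\;.
\]
The matrices $A_{t-1}$ and $B_{t-1}$ need not commute, so we use the dyadic decomposition of Rademacher and Menshov. Fix a complex unit vector $e$. For an interval $\cJ=(j,j']$ with $0\le j<j'\le J$, put $e_\cJ=(g_{j'}(A_{t-1})-g_j(A_{t-1}))^*e$. By the second fact, applied in an eigenbasis of $A_{t-1}$, any family of disjoint intervals satisfies $\sum_\cJ|e_\cJ|^2\le25$. The dyadic intervals in $(0,J]$ form $J'$ such families, one for each length. Each $(0,j]$ is the disjoint union of a set $\mathcal F_j$ of at most $J'$ dyadic intervals. Therefore
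\[
e^*\Omega e=\sum_j\Big|E_j^{1/2}\sum_{\cJ\in\mathcal F_j}e_\cJ\Big|^2\;\le\;J'\sum_{\cJ\text{ dyadic}}e_\cJ^*\Big(\sum_jE_j\Big)e_\cJ\;\le\;100J'^2\;.
\]
Summing the increments over $t$ completes Step 1.

\medskip\noindent\emph{Step 2: $\frac J4\tr([A-\sqrt u]^+B)\le\Phi_r-\Phi_0+C\Psi_r$.}
Each summand of $\phi(a,b)$ is nonnegative, and is at least $ab/2$ if $a\ge s_j$. So $\phi(a,b)\ge\frac J4[a-\sqrt u]^+b$. On $[0,2]^2$, the $j$-th summand and its derivatives up to order two are bounded by $Cs_j^{-2}$. So $\phi$ and those derivatives are bounded there by a universal constant. Let $c_*=\partial_a\phi(1,1)=\partial_b\phi(1,1)$. We claim that for all $a,b\ge0$,
\begin{equation}
\label{eq:scalar}
\frac J4[a-\sqrt u]^+b\;\le\;\phi(a,b)-\phi(1,1)-c_*(a+b-2)+C\big(\psi(a)+\psi(b)\big)\;.
\end{equation}
On $[0,2]^2$ the left side is zero, and the claim follows from Taylor's theorem and \eqref{eq:psi}. Elsewhere it follows from the lower bound on $\phi$, because \eqref{eq:psi} gives $|\phi(1,1)+c_*(a+b-2)|\le C(a\vee b)\le C\psi(a\vee b)$.

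Let $(a_i,\mathbf a_i)$ and $(b_l,\mathbf b_l)$ be orthonormal eigensystems of $A$ and $B$. Apply \eqref{eq:scalar} to $(a_i,b_l)$, multiply by $\langle\mathbf a_i,\mathbf b_l\rangle^2$, and sum over $i$ and $l$. These weights form a doubly stochastic matrix. The term with $c_*$ vanishes because $\tr A=\tr B=d$. This proves Step 2.

\medskip\noindent\emph{Step 3: conclusion.}
Adding $\bar x\bar x^{\top}$ to $\Sigma_x$ does not decrease any ordered eigenvalue, and increases their sum by $|\bar x|^2$. Since $\psi'\le u$, \eqref{eq:psi} gives $\tr\psi(A)\le\|\Sigma_x-\Id\|_F^2+u|\bar x|^2$. So $\E\Psi_r\le W_2+uW_1$. Combining Steps 1 and 2 with \eqref{eq:basic} at $s=\sqrt u$,
\[
\E\langle\bar x,\bar y\rangle^2\;\le\;\sqrt u\,W_1+\frac{CJ'^2}{J}\,(W_2+uW_1)\;.
\]
This proves (ii). \qed

\section{Conclusion}

For fixed $\varepsilon$ and small fixed accuracy, two parties can audit a mechanism at the optimal order of sample size while disclosing only logarithmically many nats about their databases. They need no trusted party and no cryptography. They do need a long conversation: it must contain polynomially many bits and nearly logarithmically many messages.

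Three quantitative gaps remain. With unlimited interaction, our bounds differ by a factor $\ln^2K$. This factor enters only in the bound on $\|\Omega\|$, which is a constant when the two matrices commute. For $\sqrt K\ll r\ll K$, the bounds for $r$ messages do not match, because every majority step loses a constant factor. Finally, the upper bounds on leakage carry a factor $e^\varepsilon/\alpha^2$ that the lower bounds do not.

Our model is one way to formalize the question of Liu and Oh. It assumes that both parties follow the protocol, and we do not know whether logarithmic leakage is possible against a party that deviates. It also limits how much the audit reveals, rather than whom the information concerns. Making the published guarantee differentially private for each individual is a separate part of their question, which this paper does not address.

\end{document}
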